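# Noise Spectrum and Hurst Index Estimation for Periodic Autoregressive Processes from a Single Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the autoregression $X_t=\phi_tX_{t-1}+\epsilon_t$, with $|\phi_t|\le\rho<1$ and purely nondeterministic stationary Gaussian noise of unknown spectrum. The period $T$ of the coefficients may be as long as the sample size $n$, so that every observation has its own unknown coefficient. For any non-constant stationary coefficient process independent of the noise, the law of $X$ is shown to determine both the noise spectrum and the law of the coefficients. For a known period $2\le T\le n$ and coefficients whose variance over a cycle is at least $v_n$, the spectrum is uniformly consistently estimable if and only if $nv_n/\sqrt T\to\infty$. This holds on nonparametric classes with polynomially decaying covariances, which together contain every fractional Gaussian noise. Finally, for fractional Gaussian noise driving a uniformly stable autoregression of fixed order, the Hurst index $H\in(0,1)$ is estimated at the rate $\log\log n/\log n$. The bounded coefficients may then vary arbitrarily in time.

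## 1. Introduction

Persistence in hydrological, climatic and financial records has two possible sources. The system may carry its own state forward, with a strength that changes with the season, or the disturbance that drives it may have a memory of its own. Cai and Shang [1] combine the two in the periodic fractional autoregressive (PFAR) model, whose first-order form is
$$X_t=\phi_tX_{t-1}+\epsilon_t .\tag{1}$$
There $\phi_t$ has period $T$ and $\epsilon$ is fractional Gaussian noise (fGn). Building on the constant-coefficient theory of [2, 3], they seek an estimator of the Hurst index that does not depend on the periodic structure. Their method sums the data over cycles, and so requires a fixed, known period and many cycles.

We ask whether the two sources can be separated with no parametric model for the noise and no repetition of the coefficients. There are two obstacles. If $\phi_t$ is constant, it can be absorbed into the unknown spectrum. If $T=n$, there is one incidental parameter per observation, an extreme form of the Neyman–Scott problem [4, 5].

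The paper makes three contributions, all for Gaussian noise.

First, for stationary coefficients independent of a purely nondeterministic noise, with $|\phi_t|\le\rho<1$, a constant coefficient is the only obstruction to identification in (1) (Theorem 3.2).

Second, we find the exact amount of variation needed for consistent estimation, for every known period $2\le T\le n$ and for the noise classes $\mathcal F_N$ of Section 2 (Theorem 4.3). The variance of the coefficients must be of larger order than $\sqrt T/n$. For unrestricted coefficients the critical root mean square fluctuation is therefore $n^{-1/4}$.

Third, for fGn we construct a consistent estimator of $H$ that uses no periodicity (Theorem 5.1). It applies to uniformly stable autoregressions of any fixed order with bounded coefficients. Its proved rate is logarithmic.

Earlier work on varying coefficients usually makes them smooth or persistent in time [6, 7], independent [8], or gives them a specified dynamic model [9]; see [10] for a survey. Coefficient distributions in regressions with independent observations are estimated in [11]. Time variation is a known source of identification in blind channel estimation [12] and in econometrics [13], where each regime is observed many times. We know of no earlier identification or consistency result in which both the coefficient sequence and the noise spectrum are unstructured.

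Our method examines the process just after a long run of values near zero. During an exact run of zeros the noise also vanishes, whatever the coefficients are, so the noise almost restarts from rest. This is a dynamic relative of the use of "stayers" by Graham and Powell [14]. Here the run must be long, because the noise is not Markov, and its residual effect must be small relative to the variance of the coefficients.

Several other ideas are borrowed. Replacing incidental parameters by their distribution goes back to [5]. Estimating a functional through polynomial approximation follows [15]. The random-sign prior in the lower bound, and the scale $\sqrt T/n$, are familiar from minimax testing [16]. For independent random coefficients, the corresponding detection problem is treated in [17].

Section 2 sets out the assumptions and describes the process after a run of zeros. Section 3 treats identification, Section 4 the estimation of the spectrum, and Section 5 the Hurst index. Section 6 concludes. The proofs are collected in the Appendices.

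## 2. Preliminaries

### 2.1 The Model, Notations and Assumptions

The following assumptions are in force in Sections 2–4.

$\mathcal A_0$: $|\phi_t|\le\rho$ for all $t\in\mathbb Z$, where $\rho\in(0,1)$ is fixed. The coefficients are deterministic or independent of $\epsilon$.

$\mathcal A_1$: $\epsilon$ is a centered stationary Gaussian sequence with covariance $\gamma(j)=\int_{-\pi}^{\pi}e^{ij\lambda}f(\lambda)\,d\lambda$, and $\log f$ is integrable.

We use the causal solution $X_t=\sum_{i\ge0}w_{t,i}\epsilon_{t-i}$, where $w_{t,0}=1$ and $w_{t,i}=\phi_t\cdots\phi_{t-i+1}$.

Assumption $\mathcal A_1$ says that $\epsilon$ is purely nondeterministic. Thus $\epsilon_t=\sum_{j\ge0}\psi_je^*_{t-j}$, where the $e_t^*$ are the normalized innovations and $\psi(z)=\sum\psi_jz^j$ is outer, with $|\psi(e^{i\lambda})|^2=2\pi f(\lambda)$. Put
$$\sigma=\psi_0>0,\qquad a(z)=\sigma/\psi(z)=\sum_{j\ge0}a_jz^j,\qquad a_{-1}=0 .$$
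The numbers $\sigma,a_1,a_2,\dots$ determine $f$.

For $N\ge2$, let $\mathcal F_N$ be the class of spectral densities such that
$$\gamma(0)\le N,\qquad |\gamma(j)-\gamma(j-1)|\le Nj^{-1-1/N}\ \ (j\ge1),\qquad \int_{-\pi}^{\pi}\log^2(2\pi f)\le N .$$
Every fGn with $0<H<1$, and every stationary invertible ARFIMA noise, belongs to some $\mathcal F_N$.

**Notation.** The symbols $\mathbb E$ and $\|\cdot\|$ denote expectation and $L^2$ norm with the coefficients held fixed. The $\mathcal N(0,S)$ density is $\mathsf n_S$.

When the coefficients have a stationary law $\Pi$, we write $\langle\cdot\rangle$ for expectation under $\Pi$, and
$$\operatorname{sd}(U)=\langle|U-\langle U\rangle|^2\rangle^{1/2},\qquad \bar\phi=\langle\phi_0\rangle,\qquad V=\operatorname{sd}(\phi_0)^2 .$$
A periodic sequence is assigned the law of its uniformly random shift, so that $\langle\cdot\rangle$ is the average over the seasons.

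Let $\Sigma_t$ be the covariance matrix of $(X_{t-m},\dots,X_t)$ given the coefficients. The *pooled density* of $m+1$ consecutive observations is $q_m=\langle\mathsf n_{\Sigma_t}\rangle$.

A superscript $0$ refers to the model with the same noise and the constant coefficient $\bar\phi$. With $d_t=\sum_{l\ge0}\rho^{l/2}|\phi_{t-l}-\bar\phi|$, telescoping the product $w_{t,i}$ gives
$$|w_{t,i}-\bar\phi^{\,i}|\le C\rho^{i/2}d_t,\qquad \|X_t-X_t^0\|\le Cd_t,\qquad \langle d_t^2\rangle\le CV.\tag{2}$$

In Sections 2 and 3, the constants $c,C>0$ depend only on $\rho$, an upper bound for $\gamma(0)$, a lower bound for $\sigma$, and the indices $r,j$ when present. They never depend on $k$ or $\Pi$.

### 2.2 Properties of the Finite Predictor

For $k\ge1$, let $P_k$ be the projection onto the span of $\epsilon_1,\dots,\epsilon_{k-1}$. Let $P_k^*$ be the projection onto the closed span of $\{\epsilon_t:t<k\}$. Define
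$$\sigma_k=\|\epsilon_k-P_k\epsilon_k\|,\qquad \Delta_k=\sigma_k^2-\sigma^2,\qquad R_i=(P_k^*-P_k)\epsilon_{k+i},\qquad \tau_k=\|X_0-P_kX_0\| .$$
Then $\Delta_k\downarrow0$. Of these quantities, only $\tau_k$ depends on the coefficients.

**Lemma 2.1.** *Under $\mathcal A_0$ and $\mathcal A_1$:*

*(a) $\|R_i\|^2\le C(i+1)^2\Delta_k$ for $i\ge0$.*

*(b) $c\le\tau_k\le C$ for every coefficient sequence.*

*(c) The class $\mathcal F_N$ is compact in $L^1$. On it, $\sigma$ and each $a_j$ are continuous, $|\gamma(j)|\le C_N(1+|j|)^{-1/N}$, and $\sup_{\mathcal F_N}\Delta_k\to0$.*

### 2.3 The Process after a Run of Zeros

For $x=(x_0,\dots,x_r)$, put
$$Ax=(x_0,\ x_1-\phi_{k+1}x_0,\ \dots,\ x_r-\phi_{k+r}x_{r-1}).$$
Let $G$ be the conditional covariance of $(\epsilon_k,\dots,\epsilon_{k+r})$ given the whole past. Then $G^{-1}=\sigma^{-2}\mathbf a^\top\mathbf a$, where $\mathbf a$ is the lower triangular matrix $(a_{i-l})_{0\le l\le i\le r}$. Define the weighted average $\langle U\rangle_k=\langle U/\tau_k\rangle/\langle1/\tau_k\rangle$.

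**Proposition 2.2.** *For every stationary law $\Pi$,*
$$\frac{q_{k+r}(0,\dots,0,x)}{q_{k-1}(0)}=\langle\mathsf n_S(Ax)\rangle_k,\tag{3}$$
*where the matrix $S$ depends on the coefficients and satisfies*
$$S\succeq G,\qquad |S-G|\le C\Delta_k,\qquad \operatorname{sd}(S)\le C\Delta_k\sqrt V .$$

## 3. Identification of First-Order Models

### 3.1 Three Functionals of the Pooled Densities

Number the arguments of $q_m$ from $0$ to $m$. For $j\ge0$, put
$$K_{k,j}=-\partial_k\partial_{k+j}\,q_{k+j}(0)/q_{k+j}(0).$$
For $\iota=0,1$, put $D_\iota(x,y)=\int z^\iota q_{k+2}(0,\dots,0,x,y,z)\,dz$. Expand at the origin:
$$\log D_0=\sum\ell_{ij}x^iy^j,\qquad D_1/D_0=\sum b_{ij}x^iy^j .$$
Define
$$\mathcal V_k=2\ell_{22},\qquad \mathcal C_k=b_{23}+\ell_{11}b_{12}-2\ell_{02}b_{21}.\tag{4}$$
Both quantities are unchanged if $q_{k+2}$ is multiplied by a constant. Both vanish if $q_{k+2}$ is a centered Gaussian density.

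**Proposition 3.1.** *Let $\bar\phi_k$ and $V_k$ be the mean and variance of $\phi_{k+1}$ under $\langle\cdot\rangle_k$. Then $cV\le V_k\le CV$, and*
$$|K_{k,j}-\sigma^{-2}(a_j-\bar\phi_ka_{j-1})|\le C\Delta_k,\tag{5}$$
$$|\mathcal V_k-\sigma^{-4}V_k|+|\mathcal C_k-\sigma^{-4}a_1V_k|\le C\Delta_kV.\tag{6}$$

Relation (5) recovers the product $a(z)(1-\bar\phi_kz)$, and (6) separates its two factors. The factor $V$ on the right of (6) is what leads to a sharp threshold in Section 4.

### 3.2 Identification Results

**Theorem 3.2.** *Let $(\Pi,f)$ and $(\Pi',f')$ be two models satisfying $\mathcal A_0$ and $\mathcal A_1$, with stationary coefficient laws. Suppose that they give the same law to $X$.*

*(a) If $V>0$ under $\Pi$, then $f=f'$.*

*(b) If $f=f'$, then $\Pi=\Pi'$.*

*Consequently, the law of $X$ determines $(\Pi,f)$ within this class if and only if $\phi_0$ is not almost surely constant.*

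No ergodicity, Markov property or smoothness of $\Pi$ is required.

**Remark 1.** Gaussianity cannot simply be omitted, since every stationary $X$ solves (1) with $\phi=0$ and $\epsilon=X$.

Deterministic Gaussian noise can also defeat identification. If $\epsilon_t=\zeta$ for all $t$ and $\rho\le1/4$, then $X_t=\zeta y_t$ with $y_t=1+\phi_ty_{t-1}\ge2/3$. For $c$ near $1$, the same process has noise $c\zeta$ and coefficients $(y_t-c)/y_{t-1}$, which are bounded by $1/2$.

## 4. Estimation of the Noise Spectrum

### 4.1 Construction of the Estimator

We observe $X_1,\dots,X_n$. For $2\le T\le n$ and $0<v\le\rho^2/2$, let $\Phi_n(T,v)$ consist of the deterministic sequences satisfying $\mathcal A_0$ and
$$\phi_{t+T}=\phi_t\quad(1\le t\le n-T),\qquad V=\frac1T\sum_{u=1}^T(\phi_u-\bar\phi)^2\ge v .$$
The coefficients before time $1$ are arbitrary. The quantities $\Pi$, $\bar\phi$ and $\Sigma_t$ refer to the periodic extension of $\phi_1,\dots,\phi_T$. When $T=n$, no periodicity is imposed.

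Fix $N$ and sequences $T=T_n$ and $v_n$, which the estimators may use. The critical condition is
$$nv_n/\sqrt{T_n}\longrightarrow\infty.\tag{7}$$
All limits are uniform over $\mathcal F_N\times\Phi_n(T_n,v_n)$. In particular, $U_n=o_P(V)$ means that $\sup P(|U_n|>\eta V)\to0$ for each $\eta>0$.

Fix $\xi\in\mathbb R^{m+1}$ and an integer $d\ge2$. Set
$$Z_t=\xi^\top(X_{t-m},\dots,X_t)^\top,\qquad s_t=\xi^\top\Sigma_t\xi,\qquad \mu_d=\langle(s_t-\langle s_t\rangle)^d\rangle .$$
The estimator starts from these central moments of the seasonal variances. To reduce the effect of long memory, we use
$$Y_t=Z_t-\bar Z_t,\qquad \bar Z_t=\frac1L\sum_{l=1}^LZ_{t-l}.$$

*Few cycles.* If $n<4dT$, let $\hat\mu_d$ be the central moment computed from the raw moment estimates
$$\frac{1}{(2j-1)!!\,T}\sum_{t=m+L+1}^{T}Y_t^{2j},\qquad 1\le j\le d.\tag{8}$$

*Many cycles.* If $n\ge4dT$, put $M=\lfloor n/(2dT)\rfloor$ and $I_b=((2b-1)MT,\,2bMT]$ for $1\le b\le d$. Let $\hat s_{b,u}$ be the average of $Y_t^2$ over the times of season $u$ in $I_b$, and let $\hat s_b$ be its average over all of $I_b$. Set
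$$\hat\mu_d=\frac1T\sum_{u=1}^T\prod_{b=1}^d(\hat s_{b,u}-\hat s_b).\tag{9}$$

Polynomial approximation, described in C.2, converts these estimates into $\hat K_{k,j}$, $\hat{\mathcal V}_k$ and $\hat{\mathcal C}_k$. We then put
$$\hat\sigma^{-2}=\hat K_{k,0},\qquad \hat a_1=\hat{\mathcal C}_k/\hat{\mathcal V}_k,\qquad \hat a_j=\hat\sigma^2\hat K_{k,j}+(\hat a_1-\hat\sigma^2\hat K_{k,1})\hat a_{j-1}\quad(j\ge2).\tag{10}$$
Finally, $\hat f$ is a member of $\mathcal F_N$ fitted to these values. The tuning parameters tend to infinity slowly, at speeds chosen by a diagonal argument.

### 4.2 Asymptotic Results

**Lemma 4.1.** *Under (7), for fixed $\xi$ and $d$, there are estimators of $\langle s_t\rangle$ and $\mu_d$ with errors $o_P(1)$ and $o_P(V)$, respectively.*

**Lemma 4.2.** *Under (7), for fixed $k$ and $j$, there are estimators of $K_{k,j}$ with error $o_P(1)$, and of $\mathcal V_k$ and $\mathcal C_k$ with error $o_P(V)$.*

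These lemmas, together with a matching lower bound, give the main estimation result.

**Theorem 4.3.** *Let $N\ge2$, $2\le T_n\le n$ and $0<v_n\le\rho^2/2$. Over $\mathcal F_N\times\Phi_n(T_n,v_n)$, the following statements are equivalent.*

*(i) $nv_n/\sqrt{T_n}\to\infty$.*

*(ii) There is an estimator with $\sup\mathbb E\|\hat f_n-f\|_{L^1}\to0$.*

*(iii) The mean coefficient $\bar\phi$ has a uniformly consistent estimator.*

*When they hold, $\langle F(\phi_1,\dots,\phi_r)\rangle$ has a uniformly consistent estimator for every fixed $r$ and every continuous $F$.*

**Remark 2.** For $T_n=n$, the condition is $\sqrt n\,v_n\to\infty$. The estimator then covers sequences with an unknown period and sequences with none, provided their sample variance is at least $v_n$.

If the noise has a finite autoregressive order, a run of fixed length suffices and the rate is nearly parametric.

**Proposition 4.4.** *Let $\epsilon$ be a fixed stationary Gaussian AR($q$) sequence, with $q$ known, and fix $v>0$. Then $(\sigma,a_1,\dots,a_q)$ can be estimated with error $O_P(n^{-1/2}\log^{C_q}n)$, uniformly over $\Phi_n(n,v)$.*

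## 5. Estimation of the Hurst Index without Periodicity

### 5.1 Construction of the Estimator

Consider now, for a known order $p$ and deterministic coefficients,
$$X_t=\sum_{i=1}^p\phi_i(t)X_{t-i}+\epsilon_t,\qquad \epsilon_t=\omega\epsilon_t^H,$$
where $\epsilon^H$ is standard fGn. Fix $R\ge1$, $\rho\in(0,1)$ and $[H_1,H_2]\subset(0,1)$.

$\mathcal A_2$: $H\in[H_1,H_2]$, $\omega\in[1/R,R]$, $|\phi_i(t)|\le R$, and $X_t=\sum_{l\ge0}w_{t,l}\epsilon_{t-l}$ with $|w_{t,l}|\le R\rho^l$.

Every stable PFAR($p$) model satisfies $\mathcal A_2$ for suitable constants. Constant coefficients are allowed.

Put $\delta=\min(1/2,2-2H_2)$ and
$$k=\Big\lfloor\frac{\delta\log n}{8\log\log n}\Big\rfloor,\qquad h=k^{-2}.$$
For $j\ge0$, let $m=k+p+j$ and $U_t=(X_t,\dots,X_{t+m-1})$. Define
$$\hat q(x)=\frac1{\lfloor n/2\rfloor}\sum_{1\le t\le n/2}\mathsf n_{h^2I}(x-U_t),\qquad \tilde K_j=-\frac{\partial_{m-j}\partial_m\hat q(0)}{\hat q(0)},$$
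where the arguments of $\hat q$ are numbered from $1$ to $m$.

Write $a_H$ for the function $a$ of fGn. Let $\mathcal B$ be the set of polynomials $1-\sum_{i=1}^p\beta_iz^i$ with $|\beta_i|\le R$. Let $(\hat H_n,\hat\beta)$ be a measurable minimizer over $[H_1,H_2]\times\mathcal B$ of
$$\max_{1\le j\le r}\big|\tilde K_j/\tilde K_0-[z^j]\,a_H(z)\beta(z)\big|,\tag{11}$$
where $[z^j]$ extracts a Taylor coefficient.

### 5.2 Asymptotic Result

**Theorem 5.1.** *For every sufficiently large fixed $r$, depending only on $p,R,H_1,H_2$,*
$$\hat H_n-H=O_P\Big(\frac{\log\log n}{\log n}\Big)$$
*uniformly over all models satisfying $\mathcal A_2$.*

## 6. Conclusions

A stable first-order autoregression can be separated from its unknown Gaussian noise even when no coefficient is used twice. What is required is variation of the coefficients, and Theorem 4.3 gives the exact amount on the classes $\mathcal F_N$. For fGn, the Hurst index can be recovered even without variation, and in any fixed order.

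Two questions remain. Theorems 3.2 and 4.3 are proved only for order one. We also do not know whether the rate in Theorem 5.1 is optimal.

## Appendices

The four appendices prove the results of Sections 2, 3, 4 and 5, in that order.

## Appendix 1. Proof of the Preliminary Results

### A.1. Proof of Lemma 2.1

**(a)** Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of $\epsilon_1,\epsilon_2,\dots$. Since $\mathbb Ee_te_t^*=\sigma/\sigma_t$, we have $\|e_t-e_t^*\|^2\le\Delta_k/\sigma^2$ for $t\ge k$. Subtracting the two prediction errors gives
$$R_i=\sum_{t=k}^{k+i}\big\{\mathbb E(\epsilon_{k+i}e_t)e_t-\mathbb E(\epsilon_{k+i}e_t^*)e_t^*\big\}.$$
Hence $\|R_i\|\le2(i+1)\sqrt{\gamma(0)\Delta_k}/\sigma$.

**(b)** The upper bound is immediate. For the lower bound, use the time-reversed Wold representation $\epsilon_t=\sum_j\psi_j\tilde e_{t+j}$. For $l\ge0$, the variable $\tilde e_{-l}$ is orthogonal to $\epsilon_1,\epsilon_2,\dots$, and its coefficient in $X_0$ is $u_l=\sum_j\psi_jw_{0,l+j}$. Thus
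$$|u_l|\le\min(\tau_k,C\rho^l)\le C\tau_k^{1/2}\rho^{l/2}.$$

The function $\log|\psi|$ is the Poisson integral of $\frac12\log(2\pi f)$, and
$$\frac1{2\pi}\int|\log(2\pi f)|\le2\gamma(0)-\log\sigma^2 .$$
So $|a|\le C$ on $|z|=\rho^{1/4}$, which gives $|a_l|\le C\rho^{-l/4}$. Since $a\psi=\sigma$, absolute convergence yields
$$\sigma=\sum_la_lu_l\le C\tau_k^{1/2}.$$

**(c)** Since $\gamma(j)\to0$, summing its increments gives the bound on $\gamma$. The Fejér kernel then gives
$$\int_{|\lambda|\le1/L}f\le C\Big\|\frac1L\sum_{t=1}^L\epsilon_t\Big\|^2\le C_NL^{-1/N}.$$
The Fourier coefficients of $(1-e^{i\lambda})f$ are dominated by a fixed summable sequence. Every sequence in $\mathcal F_N$ therefore has a subsequence converging locally uniformly away from $0$, and hence in $L^1$. Its limit is in $\mathcal F_N$ by Fatou's lemma.

Along this subsequence, the logarithms converge almost everywhere and are bounded in $L^2$, so they converge in $L^1$. This proves continuity of $\sigma$ and $a_j$. Each $\sigma_k^2$ is a ratio of Toeplitz determinants, so it is continuous too. Dini's theorem finishes the proof. ∎

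### A.2. Proof of Proposition 2.2

Fix the coefficients. The linear map from $(X_0,\dots,X_{k-1})$ to $(X_0,\epsilon_1,\dots,\epsilon_{k-1})$ has determinant one. The density of either vector at zero is therefore $1/\tau_k$ times a factor free of the coefficients.

Given that these vectors vanish, $(\epsilon_k,\dots,\epsilon_{k+r})=A(X_k,\dots,X_{k+r})$ is centered Gaussian with covariance
$$S=G+(\mathbb ER_iR_l)_{i,l}-gg^\top/\tau_k^2,\qquad g_i=\mathbb ER_iX_0 .$$
Since $\det A=1$, averaging over $\Pi$ proves (3).

The conditioning variables include $\epsilon_1,\dots,\epsilon_{k-1}$ and lie in the span of the whole past. Consequently,
$$G\preceq S\preceq G+(\mathbb ER_iR_l)_{i,l}.\tag{12}$$
Lemma 2.1(a) now gives $|S-G|\le C\Delta_k$. By (2), we also have
$$|g|+|g^0|\le C\sqrt{\Delta_k},\qquad |g-g^0|\le C\sqrt{\Delta_k}\,d_0,\qquad |\tau_k-\tau_k^0|\le Cd_0 .$$
Lemma 2.1(b) then gives $|S-S^0|\le C\Delta_kd_0$. The matrix $S^0$ is deterministic, so the bound on $\operatorname{sd}(S)$ follows. ∎

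## Appendix 2. Proof of the Identification Results

### B.1. Proof of Proposition 3.1

We first record a perturbation bound for functionals that vanish on point masses.

**Lemma B.1.** *Let $\mathcal K$ be a compact convex subset of a Euclidean space. Let $J$ be smooth near $\mathcal K$, let $\Psi$ be smooth near the convex hull of $J(\mathcal K)$, and suppose that $\Psi\circ J=0$ near $\mathcal K$. For $\mathcal K$-valued random variables $\vartheta,\vartheta'$, put $U=\vartheta'-\vartheta$ and $\varsigma=\operatorname{sd}(\vartheta)+\operatorname{sd}(\vartheta')$. Then*
$$|\Psi(\langle J(\vartheta')\rangle)-\Psi(\langle J(\vartheta)\rangle)|\le C\{\varsigma\operatorname{sd}(U)+\varsigma^2|\langle U\rangle|\}.$$

*Proof.* Along $\vartheta_s=\vartheta+sU$, the derivative of $\Psi(\langle J(\vartheta_s)\rangle)$ is $\langle WU\rangle$, where $W=\Psi'(\langle J(\vartheta_s)\rangle)J'(\vartheta_s)$. Clearly $\operatorname{sd}(W)\le C\varsigma$. Taylor expansion at $\langle\vartheta_s\rangle$ gives
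$$\langle W\rangle=(\Psi\circ J)'(\langle\vartheta_s\rangle)+O(\varsigma^2)=O(\varsigma^2).$$
Split $\langle WU\rangle$ into a covariance and a product of means, and integrate over $s\in[0,1]$. ∎

The weights defining $\langle\cdot\rangle_k$ are bounded above and below. Weighted and unweighted variances are therefore comparable, which proves $cV\le V_k\le CV$.

**(1) Proof of (5).** Formula (3) with $r=j$ gives
$$K_{k,j}=\frac{\langle\mathsf n_S(0)(A^\top S^{-1}A)_{0j}\rangle_k}{\langle\mathsf n_S(0)\rangle_k}=\langle(A^\top G^{-1}A)_{0j}\rangle_k+O(\Delta_k).$$
The matrix $\mathbf aA$ is unit lower triangular, and $j$ is its last index. So the entry on the right is $\sigma^{-2}(\mathbf aA)_{j0}=\sigma^{-2}(a_j-\phi_{k+1}a_{j-1})$.

**(2) The functionals when $S=G$.** Put $s=\sigma^{-2}$ and
$$u=\phi_{k+1}-a_1,\qquad u'=\phi_{k+2}-a_1,\qquad u''=a_1\phi_{k+1}-a_2 .$$
Then $\mathsf n_G(A(x,y,z))$ is a constant multiple of
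$$\exp\Big(-\frac s2\{x^2+(y-ux)^2+(z-u'y-u''x)^2\}\Big).$$
Write $Q=s(xyu-x^2u^2/2)$ and $B=u'y+u''x$. With cumulants taken under $\langle\cdot\rangle_k$,
$$\log D_0=\text{const}-\frac s2(x^2+y^2)+\langle Q\rangle_k+\frac12\operatorname{Var}Q+\cdots,$$
$$\frac{D_1}{D_0}=\frac{\langle Be^Q\rangle_k}{\langle e^Q\rangle_k}=\langle B\rangle_k+\operatorname{Cov}(B,Q)+\frac12\operatorname{cum}(B,Q,Q)+\cdots.$$
The omitted terms have degree at least six. Hence
$$\ell_{02}=-s/2,\qquad \ell_{11}=s\langle u\rangle_k,\qquad \ell_{22}=s^2V_k/2,$$
$$b_{12}=s\operatorname{Cov}(u',u),\qquad b_{21}=s\operatorname{Cov}(u'',u)-\frac s2\operatorname{Cov}(u',u^2),\qquad b_{23}=\frac{s^2}2\operatorname{cum}(u',u,u).$$
Substitute these into (4) and use
$$\operatorname{Cov}(u',u^2)=\operatorname{cum}(u',u,u)+2\langle u\rangle_k\operatorname{Cov}(u',u).$$
All terms containing $u'$ cancel. The two functionals equal $s^2V_k$ and $s^2\operatorname{Cov}(u'',u)=s^2a_1V_k$.

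**(3) Proof of (6).** Each functional in (4) is a function $\Psi$ of the derivatives of $D_0,D_1$ at zero up to order five. This function is smooth where $D_0(0)>0$, and it vanishes on centered Gaussian densities.

Let $J(\phi_{k+1},\phi_{k+2},S)$ be the vector of these derivatives for the density $\mathsf n_S(Ax)$. The eigenvalues of $G$ and $S$ lie in $[c,C]$. Apply Lemma B.1 under $\langle\cdot\rangle_k$ to
$$\vartheta=(\phi_{k+1},\phi_{k+2},G),\qquad \vartheta'=(\phi_{k+1},\phi_{k+2},S).$$
Proposition 2.2 gives $\varsigma\le C\sqrt V$, $\operatorname{sd}(U)\le C\Delta_k\sqrt V$ and $|U|\le C\Delta_k$. The error is thus at most $C\Delta_kV$. ∎

### B.2. Proof of Theorem 3.2

Part (b) needs the following uniqueness lemma.

**Lemma B.2.** *Let $F$ be a nonzero polynomial times a nondegenerate centered Gaussian density on $\mathbb R^{r+1}$. Let $\nu$ be a finite signed measure on $[-\rho,\rho]^r$. If*
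$$\int F(x_0,x_1-\phi_1x_0,\dots,x_r-\phi_rx_{r-1})\,d\nu(\phi)=0\quad\text{for all }x,$$
*then $\nu=0$.*

*Proof.* Use induction on $r$, the case $r=0$ being trivial. After dividing by a power of $x_0$, we may assume that $F(0,\cdot)\not\equiv0$.

Let $\nu_l$ be the image of $\phi_1^l\,\nu$ on the coordinates $\phi_2,\dots,\phi_r$. Suppose that $\nu_i=0$ for all $i<l$. Differentiating $l$ times in $x_0$ at zero leaves only
$$\int(\partial_1^lF)(0,x_1,x_2-\phi_2x_1,\dots)\,d\nu_l=0.$$
The function $(\partial_1^lF)(0,\cdot)$ is again a nonzero polynomial times a Gaussian density. The induction hypothesis gives $\nu_l=0$. Thus every $\nu_l$ vanishes, and $\nu=0$ by the Weierstrass theorem. ∎

**(a)** The two models have the same pooled densities, and hence the same $K_{k,j}$, $\mathcal V_k$ and $\mathcal C_k$. By (6), $\liminf_k\mathcal V_k>0$, which forces $V'>0$. Therefore
$$a_1=\lim_k\mathcal C_k/\mathcal V_k=a_1' .$$
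Relation (5) with $j=0$ gives $\sigma=\sigma'$. With $j=1$, it gives $\bar\phi_k-\bar\phi_k'\to0$. Induction on $j$ then gives $a_j=a_j'$ for all $j$, so $f=f'$.

**(b)** The functions $1/\tau_k$ increase to a function $W$ of the coefficient sequence, with $c\le W\le C$. Let $\bar W$ be the upper limit of the averages of $W$ over backward shifts. These functions are determined by $f$, so they are the same in both models.

Average (3) over $k=1,\dots,K$ and let $K\to\infty$. By stationarity, the bound on $S-G$ and Birkhoff's theorem, the limit is
$$\int\mathsf n_G(x_0,x_1-\phi_1x_0,\dots,x_r-\phi_rx_{r-1})\,d\tilde\Pi,\qquad d\tilde\Pi=\frac{\bar W}{\langle W\rangle}\,d\Pi .$$
The same holds for $\Pi'$. Both $\tilde\Pi$ and $\tilde\Pi'$ are stationary, so Lemma B.2, applied for every $r$, shows that they are equal. Dividing by $\bar W$ and normalizing gives $\Pi=\Pi'$.

Finally, suppose that $\phi_t$ equals a constant $\phi$. Any other constant $\phi'\in[-\rho,\rho]$ gives the same Gaussian process when paired with
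$$f'=f\,|1-\phi'e^{i\lambda}|^2/|1-\phi e^{i\lambda}|^2 .\qquad∎$$

## Appendix 3. Proof of the Results for the Noise Spectrum

In C.1–C.3, constants may also depend on $N$ and on the fixed indices and vectors. We repeatedly use a diagonal argument. If, for each $\eta>0$, some estimator sequence has $\sup P(|\text{error}|>\eta V)\to0$, then letting $\eta\downarrow0$ slowly gives an estimator with error $o_P(V)$. The same applies with $1$ in place of $V$.

### C.1. Proof of Lemma 4.1

Put $\delta=1/N$. Condition (7) implies $1/n=o(V)$.

Replacing the coefficients by their periodic extension changes $X_t$ by $O(\rho^t)$ in every $L^q$ with $q<\infty$, for $1\le t\le n$. For fixed $L$, this changes each statistic below by $O_P(1/n)$. We may therefore assume that $\phi$ is periodic on $\mathbb Z$.

By Lemma 2.1(c), $|\mathbb EZ_tZ_{t'}|\le C(1+|t-t'|)^{-\delta}$. The average of the available $Z_t^2$ over the complete cycles thus estimates $\langle s_t\rangle$ consistently.

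**(1) Effect of the filter.** Put $s_t'=\mathbb EY_t^2$, and let $\mu_d'$ be its central moments. Then
$$s_t'-s_t=-2\mathbb EZ_t\bar Z_t+\mathbb E\bar Z_t^2,\qquad \|\bar Z_t\|+\|\bar Z^0_t\|\le CL^{-\delta/2}.$$
In the constant-coefficient model, the first expression does not depend on $t$. By (2),
$$|\mathbb E(Z_t-Z_t^0)\bar Z_t|\le CL^{-\delta/2}d_t,\qquad |\mathbb EZ_t^0(\bar Z_t-\bar Z_t^0)|\le\frac CL\sum_{l=1}^Ll^{-\delta}d_{t-l},$$
$$|\mathbb E\bar Z_t^2-\mathbb E(\bar Z_t^0)^2|\le CL^{-1-\delta/2}\sum_{l=1}^Ld_{t-l}.$$
It follows that $\operatorname{sd}(s'-s)\le CL^{-\delta/2}\sqrt V$. Also $\operatorname{sd}(s)\le C\sqrt V$.

For bounded $x,y$ and $d\ge2$, we have $|x^d-y^d|\le C|x-y|(|x|+|y|)$. The Cauchy–Schwarz inequality therefore gives
$$|\mu_d'-\mu_d|\le CL^{-\delta/2}V,$$
with $C$ independent of $L$. It suffices to prove $\hat\mu_d-\mu_d'=o_P(V)$ for fixed $L$. From now on, constants may depend on $L$.

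**(2) Covariances after filtering.** Write $Y_t=\sum_iy_{t,i}\epsilon_{t-i}$, where $|y_{t,i}|\le C\rho^i$. Put $\theta_t=\sum_iy_{t,i}$. This sum vanishes for a constant coefficient, so (2) gives $\langle\theta_t^2\rangle\le CV$. The bound on the increments of $\gamma$ gives
$$\mathbb EY_tY_{t'}=\theta_t\theta_{t'}\gamma(t-t')+O\big((1+|t-t'|)^{-1}\big).\tag{13}$$

Define
$$\Xi=n^{-2}\sum_{1\le t,t'\le n}\theta_t^2\theta_{t'}^2\gamma(t-t')^2 .$$
Splitting the sum at $|t-t'|=B$ gives $\Xi\le C(BV/n+B^{-2\delta}V^2)$. With $B=\sqrt{nV}$, we obtain $\Xi=o(V^2)$.

**(3) Few cycles.** Here $T>n/(4d)$, so (7) implies $1/n=o(V^2)$. The statistic (8) has mean $\langle(s_t')^j\rangle+O(1/n)$. Gaussian moment formulas give
$$|\operatorname{Cov}(Y_t^{2j},Y_{t'}^{2j})|\le C(\mathbb EY_tY_{t'})^2 .$$
By (13), the variance of (8) is at most $C(\Xi+1/n)=o(V^2)$. Central moments are polynomials in the raw moments, which proves the claim in this case.

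**(4) Many cycles.** Here $MT\ge n/(4d)$. Put $c_u=s_u'-\langle s'\rangle$ and $\eta_{b,u}=\hat s_{b,u}-s_u'$, and let $\bar\eta_b$ be the average of $\eta_{b,u}$ over $u$. The factors in (9) are $c_u+\eta_{b,u}-\bar\eta_b$. By (13),
$$\mathbb E\bar\eta_b^2\le C(\Xi+1/n)=o(V).\tag{14}$$

We claim that, for a nonempty set $B$ of block indices and $j\ge0$ with $|B|+j\ge2$,
$$W:=\frac1T\sum_uc_u^j\prod_{b\in B}\eta_{b,u}=o_P(V).\tag{15}$$
The product in (15) is an average of terms $\prod_b(Y_{t_b}^2-\mathbb EY_{t_b}^2)$, with $t_b\in I_b$ in season $u$. Replace each term by the Wick product $:\!\prod_bY_{t_b}^2\!:$, and call the resulting statistic $W^*$.

By the diagram formula [18, Chapter 3], the difference between a term and its replacement is a finite sum of Wick products. Each of them is multiplied by at least one covariance between distinct blocks. The blocks are at least $MT$ apart, so by (13) such a covariance is at most $C(\theta_u^2n^{-\delta}+1/n)$. Hence
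$$\|W-W^*\|\le C(Vn^{-\delta}+1/n)=o(V).$$

The covariance of two of the Wick products in $W^*$ is a sum of products of covariances, indexed by 2-regular bipartite multigraphs. Each such graph is a union of two perfect matchings. Applying $2|xy|\le x^2+y^2$ to the two matchings gives
$$\|W^*\|^2\le\frac C{T^2}\sum_{u,u'}|c_uc_{u'}|^jQ_{uu'}^{|B|},\qquad Q_{uu'}=\frac1{M^2}\sum_{t\equiv u,\ t'\equiv u'}(\mathbb EY_tY_{t'})^2,$$
where the congruences are modulo $T$ and $1\le t,t'\le n$.

By (13), $Q\le C(Q'+Q'')$ entrywise for two nonnegative symmetric matrices. The first has bounded entries and satisfies $T^{-2}\sum Q'_{uu'}\le C\Xi$. The second has row sums at most $C/M$. Therefore
$$\|W^*\|^2\le C\Xi+\frac{C}{T^2M^{|B|}}\sum_uc_u^{2j}.$$
If $j\ge1$, the last term is at most $CV/n$. If $j=0$, then $|B|\ge2$ and it is at most $CT/n^2$. Both bounds are $o(V^2)$ by (7). This proves (15).

Now expand (9). The term containing only factors $c_u$ is $\mu_d'$. Each remaining term is of one of three kinds:

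- it contains a factor of the form (15);
- it is $\pm\mu_j'$ for some $1\le j<d$, which is $O(V)$, times at least one $\bar\eta_b$;
- it is, up to sign, a product of $d\ge2$ factors $\bar\eta_b$.

By (14) and (15), all of these are $o_P(V)$. ∎

### C.2. Proof of Lemma 4.2

Fix the window length $m+1$. Each successive conditional variance of $X$ is at least $\sigma^2$, so $\det\Sigma_t\ge\sigma^{2(m+1)}$. All $\Sigma_t$ therefore lie in a fixed compact convex set $\mathcal K=\{cI\preceq\Sigma\preceq CI\}$.

Put $\bar\Sigma=\langle\Sigma_t\rangle$. Lemma 4.1, polarization and projection onto $\mathcal K$ give a consistent estimator $\hat\Sigma\in\mathcal K$ of $\bar\Sigma$.

For $J\in C^2(\mathcal K)$, define $g(J)=\langle J(\Sigma_t)\rangle-J(\bar\Sigma)$. By (2) and Taylor's formula,
$$|g(J)|\le C\|J\|_{C^2}V.\tag{16}$$
If $J(\Sigma)=(\xi^\top\Sigma\xi)^d$, then
$$g(J)=\sum_{j=2}^d\binom dj\langle s_t\rangle^{d-j}\mu_j,$$
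which Lemma 4.1 estimates with error $o_P(V)$. Let $\mathcal O$ be the closed linear span of these functions in $C^2(\mathcal K)$. By (16) and the diagonal argument, $g(J)$ can be estimated with error $o_P(V)$ for every $J\in\mathcal O$.

Taylor expansion shows that $\mathcal O$ contains $e^{-\xi^\top\Sigma\xi/2}$. Taking difference quotients, it contains the first derivatives of this function in $\xi$. It also contains the integrals of these functions against polynomials in $\xi$ over coordinate subspaces, since the integrands have Gaussian decay in $C^2(\mathcal K)$.

By Fourier inversion, every derivative at zero of $q_m$, $D_0$ or $D_1$ is thus of the form $\langle J(\Sigma_t)\rangle$ with $J\in\mathcal O$. Estimate it by $J(\hat\Sigma)+\hat g(J)$. Since $q_m(0)\ge c$, this proves the claim for $K_{k,j}$.

Finally, let $J$ be the vector of derivatives entering (4), put $g=g(J)$, and let $\Psi$ be either functional. Since $\Psi(J(\Sigma))=0$,
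$$\Psi(J(\Sigma)+g)=\Big(\int_0^1\Psi'(J(\Sigma)+sg)\,ds\Big)g .$$
The coordinate $D_0(0)$ stays bounded below along this segment at $(\bar\Sigma,g)$. With probability tending to one, it also does so at $(\hat\Sigma,\hat g)$. The plug-in error is then at most
$$C|\hat g-g|+C|g|\,|\hat\Sigma-\bar\Sigma|=o_P(V).\qquad∎$$

### C.3. Proof of Theorem 4.3: Sufficiency

Assume (i). Take $k$ so large that (6) gives $\mathcal V_k\ge cV$ throughout $\mathcal F_N$. By Proposition 3.1 and Lemma 4.2, each estimator in (10) has error $O(\Delta_k)+o_P(1)$. Lemma 2.1(c) and the diagonal argument give uniformly consistent estimators of $\sigma$ and of every $a_j$.

We use the following consequence of compactness. Suppose that countably many continuous functions separate the points of a compact metric space, and that each is uniformly consistently estimable. Then so is the point itself. Indeed, finitely many of the functions, known to sufficient accuracy, locate the point within any prescribed distance. One fits these over a finite net and applies the diagonal argument.

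Apply this to $\mathcal F_N$ and the functions $\sigma,a_1,a_2,\dots$. Since the $L^1$ loss is bounded on $\mathcal F_N$, we obtain (ii).

Next consider the compact space of pairs $(f,\Pi)$, with the weak topology on the stationary laws. The quantities $\langle(\xi^\top\Sigma_t\xi)^d\rangle$, for all $m,d$ and rational $\xi$, are continuous on this space. They are estimable by Lemma 4.1, and they determine the characteristic functions of $X$. By Theorem 3.2(b), together with $\sigma,a_1,a_2,\dots$ they separate points. So $\Pi$ is uniformly consistently estimable, which gives (iii) and the last assertion. ∎

### C.4. Proof of Theorem 4.3: Necessity

If (i) fails, pass to a subsequence along which $v_n\le C\sqrt T/n$. Put $\kappa^2=3v_n/2$, which tends to zero.

Let $P$ be the law of $n$ observations of a stationary Gaussian AR(1) process with a small fixed coefficient $\theta>0$ and unit innovations. This law has two descriptions of the form (1), with constant coefficient $\alpha$ and AR(1) noise of coefficient $\beta$:
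$$(\alpha,\beta)=(\theta,0)\qquad\text{or}\qquad(\alpha,\beta)=(0,\theta).$$
Choose $\theta<\rho/2$ so small that both noises belong to $\mathcal F_N$.

Fix either description. For $1\le i\le\lfloor T/2\rfloor$, let $\chi_i(t)=1_{t\equiv2i-1}-1_{t\equiv2i}$, with congruences modulo $T$. For signs $r_i=\pm1$, put
$$\phi_t=\alpha+\kappa\sum_ir_i\chi_i(t).$$
These sequences have mean $\alpha$ and variance at least $2\kappa^2/3=v_n$. So they lie in $\Phi_n(T,v_n)$ for large $n$. Let $P_r$ be the corresponding laws and $Q$ their uniform mixture.

Set $e_t=X_t-\theta X_{t-1}$ and $W_{i,t}=\chi_i(t)X_{t-1}-\beta\chi_i(t-1)X_{t-2}$. Under $P_r$, the innovation at time $t\ge3$ is $e_t-\kappa\sum_ir_iW_{i,t}$. The covariance of $(X_1,X_2)$ is bounded above and below, so
$$\log\frac{dP_r}{dP}\ge-C(1+X_1^2+X_2^2)+\sum_ir_ih_i-\frac12\sum_{i,j}r_ir_jB_{ij},$$
where
$$h_i=\kappa\sum_{t=3}^ne_tW_{i,t},\qquad B_{ij}=\kappa^2\sum_{t=3}^nW_{i,t}W_{j,t}.$$
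Jensen's inequality, under the product law on signs proportional to $\exp(\sum r_ih_i)$, gives
$$\log\frac{dQ}{dP}\ge-C(1+X_1^2+X_2^2)+\sum_i\Big(\log\cosh h_i-\frac{B_{ii}}2\Big)-\frac12\sum_{i\ne j}B_{ij}\tanh h_i\tanh h_j .$$

Under $P$, each $h_i$ is a martingale sum with $O(n/T)$ nonzero terms. Orthogonality and the inequalities of Burkholder and Minkowski give
$$\mathbb Eh_i^2=\mathbb EB_{ii},\qquad \mathbb Eh_i^4+\mathbb EB_{ij}^2\le C(\kappa^2n/T)^2 .$$
For each $i$, at most two indices $j\ne i$ have $B_{ij}\not\equiv0$. Using $\log\cosh x\ge x^2/2-x^4/12$ and $|\tanh x|\le|x|$, we obtain
$$\mathrm{KL}(P\,\|\,Q)\le C+CT(\kappa^2n/T)^2\le C' .$$

For any event $E$, we have $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. Convergence in $Q$-probability therefore implies convergence in $P$-probability.

A uniformly consistent estimator of $f$, or of $\bar\phi$, would thus converge under $P$ to its value in each of the two descriptions. These values differ, so (ii) and (iii) both fail. ∎

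### C.5. Proof of Proposition 4.4

For jointly Gaussian vectors $U,U'$ and a smooth function $F$ whose derivatives grow at most polynomially, Gaussian interpolation gives the standard bound
$$|\operatorname{Cov}(F(U),F(U'))|\le\sum_{i,l}|\operatorname{Cov}(U_i,U_l')|\,\|\partial_iF(U)\|\,\|\partial_lF(U')\|.\tag{17}$$

Take $k=q+1$. Then $\Delta_k=0$, so (5) and (6) are exact. Since $V\ge v$, (10) expresses the parameters as smooth functions of finitely many derivatives of $q_m,D_0,D_1$ at zero, with denominators bounded away from zero.

Write these derivatives by Fourier inversion, as in C.2. Restrict the integrals to $|\xi|\le\log n$, and substitute the empirical characteristic function of the windows, or its derivative.

The truncation error is $O(e^{-c\log^2n})$. The covariances of $X$ decay geometrically. By (17), the empirical quantities therefore have mean square error $O((1+|\xi|^2)/n)$, including edge effects. Integration over $\xi$ costs a fixed power of $\log n$. ∎

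## Appendix 4. Proof of the Result for the Hurst Index

### D.1. Proof of Theorem 5.1

All bounds are uniform under $\mathcal A_2$. Put $d=H-1/2$. The spectral density of fGn factors as $f_H=|1-e^{i\lambda}|^{-2d}g_H$, where
$$g_H(\lambda)=c_H|1-e^{i\lambda}|^{2H+1}\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-2H-1}$$
and $c_H>0$ is smooth in $H$. The function $\log g_H$ is Lipschitz on the circle, and $\partial_H\log g_H$ is jointly continuous.

**(1) The bound $\Delta_k=O(1/k)$.** In the normalized $L^2$ norm on the circle,
$$\Delta_k/\sigma^2=\min\{\|P/a-1\|_2^2:\ P\text{ a polynomial},\ \deg P<k,\ P(0)=1\}.$$
For $a=(1-z)^d$, the partial autocorrelation at lag $j$ is $d/(j-d)$ [19]. The minimum is therefore $O(1/k)$. Let $P_1$ attain it.

Write $a_H=(1-z)^d\tilde a_H$. Conjugation preserves the Hölder class of order $1/2$, and Fejér means approximate that class uniformly at rate $k^{-1/2}$ [20, Chapter III]. Thus $\tilde a_H$ is Hölder of order $1/2$ and bounded away from zero. Its Fejér mean $P_2$ satisfies $P_2(0)=1$ and $\|P_2/\tilde a_H-1\|_\infty=O(k^{-1/2})$. The choice $P=P_1P_2$ gives $\Delta_{2k}=O(1/k)$.

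**(2) The run of zeros.** Fix $j$, and let $\Sigma_t$ now denote the covariance of $U_t$. The first $k+p-1$ coordinates of $U_t$ determine the last $k-1$ noise values in that stretch, and they lie in the span of the past noise. Hence (12) remains valid.

Let $W_t$ be the density of these coordinates at zero; it does not depend on $j$. Put $t^*=t+k+p-1$, and set $a_l=0$ for $l<0$. The computation in B.1(1), with the triangular matrix $A$ of the order-$p$ recursion, gives
$$\mathsf n_{\Sigma_t}(0)=W_t\,\mathsf n_G(0)\{1+O(1/k)\},$$
$$(\Sigma_t^{-1})_{m-j,m}=\sigma^{-2}\Big(a_j-\sum_{i=1}^p\phi_i(t^*+i)a_{j-i}\Big)+O(1/k).$$
Let $\beta_i$ be the average of $\phi_i(t^*+i)$ over $t\le n/2$, with weights proportional to $W_t$. These numbers define a polynomial $\beta\in\mathcal B$ that does not depend on $j$. We obtain
$$\frac{\sum_t\mathsf n_{\Sigma_t}(0)(\Sigma_t^{-1})_{m-j,m}}{\sum_t\mathsf n_{\Sigma_t}(0)}=\sigma^{-2}[z^j]\,a_H\beta+O(1/k).\tag{18}$$

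**(3) Smoothing bias.** Write $\xi^\top U_t=\sum_s\eta_s\epsilon_s$. Boundedness of the coefficients gives $|\eta|_2\ge c|\xi|$, and stability gives $|\eta|_1\le C\sqrt m\,|\xi|$.

For a small constant $c'$, at least half of the integral of $|\sum_s\eta_se^{is\lambda}|^2$ therefore comes from $|\lambda|\ge c'/m$. Since $f_H(\lambda)\ge c|\lambda|$, it follows that $\Sigma_t\succeq(c/m)I$.

Now $\mathbb E\hat q$ is the average of the densities $\mathsf n_{\Sigma_t+h^2I}$. Adding $h^2I$ changes the inverse of $\Sigma_t$ by $O(m^2h^2)$, and its determinant by a factor $1+O(m^2h^2)$. Hence $-\partial_{m-j}\partial_m\mathbb E\hat q(0)/\mathbb E\hat q(0)$ differs from (18) by $O(k^{-2})$.

**(4) Sampling error.** We have $|\mathbb EX_tX_{t'}|\le C(1+|t-t'|)^{-\delta}$. The derivatives of the kernel up to order three are bounded by $Ch^{-m-3}$. By (17), the variances of $\hat q(0)$ and $\partial_{m-j}\partial_m\hat q(0)$ are at most
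$$Cm^2h^{-2m-6}n^{-\delta}=n^{-\delta/2+o(1)}.$$
Hadamard's inequality gives $\mathbb E\hat q(0)\ge C^{-m}=n^{-o(1)}$. Thus, for each fixed $j$,
$$\tilde K_j/\tilde K_0=[z^j]\,a_H\beta+O_P(1/k).\tag{19}$$

**(5) Inversion.** We claim that there are $r$ and $C$ such that, on $[H_1,H_2]\times\mathcal B$,
$$|H-H'|+|\beta-\beta'|\le C\max_{j\le r}\big|[z^j](a_H\beta-a_{H'}\beta')\big|.\tag{20}$$
The factorization of $f_H$ and the Poisson formula give, as $z\uparrow1$ along the reals,
$$\log a_H(z)=d\log(1-z)+O(1),\qquad \partial_H\log a_H(z)=\log(1-z)+O(1).\tag{21}$$
If the claim fails, choose two parameter points violating (20) with $r=C=l$, for each $l$. Pass to a subsequence along which both converge.

If the limits are distinct, then $a_H\beta=a_{H'}\beta'$ at the limits. By (21), $H-H'$ is an integer, and so it is zero. Then $\beta=\beta'$, a contradiction.

If the limits coincide, normalize the differences and pass to a further subsequence. This gives a nonzero pair $(\dot H,\dot\beta)$, with $\dot\beta$ a polynomial, such that
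$$\dot H\,\beta\,\partial_H\log a_H+\dot\beta=0 .$$
By (21), $\partial_H\log a_H$ is not a rational function. So $\dot H=0$, and then $\dot\beta=0$, again a contradiction. This proves (20).

By (19), the minimum of (11) is $O_P(1/k)$. The triangle inequality and (20) give $\hat H_n-H=O_P(1/k)$, which is the stated rate. ∎
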